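# Storage-Free Stabilisation of DC Microgrids with Non-Monotone Loads: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the unpowered buses of a DC microgrid need energy storage beyond their filter capacitors, and when it can be replaced by a controlled current sink that draws nothing in steady state. The model has RL lines in any topology and unknown static loads with slopes in known intervals. It imposes no current ratings or undervoltage limit. Let $M(s)$ be the nodal admittance matrix with every load at its most negative slope. If the powered buses may raise their voltages transiently without bound, all such loads can be stabilised if and only if $M(0)$ is positive definite on the unpowered buses, and sinks then suffice. If overvoltage is capped, one needs exactly one further condition: $M(s)$ must be positive definite on the storage-free buses for every real $s>0$. Necessity holds for arbitrary control signals. Sufficiency holds, with global exponential convergence, for decentralised periodic controllers that share a clock but exchange no data. Their transients are not optimised and can be large.

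## I. Introduction

A load whose current rises as its voltage falls can destabilise a DC network. The usual remedy is a nearby converter that supplies current during a voltage dip. At a bus without generation, that converter needs an energy store. A braking chopper is simpler, but it can only draw current, and so it appears to deepen any dip. This paper determines when choppers are nevertheless sufficient.

*Literature Review:* Passivity-based designs such as [2] use a generation unit at every bus. Malan, Ferguson, Cucuzzella, Scherpen and Hohmann [1] relax this requirement. They allow *voltage following* buses, which have a finite energy supply and inject nothing in steady state, and they certify clusters of buses by a sufficient linear matrix inequality (LMI). Every bus must still be able to supply current. Without converter control at the loads, Belk et al. [3] and Cavanagh et al. [4] give topology-independent capacitor rules, which require $C>\tau Y$ for load slope $-Y$ and line time constant $\tau$. Machado et al. [5] stabilise a single constant-power load with a shunt converter.

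Our condition at $s=0$ is familiar. It expresses long-term voltage stability for constant-power loads [6]. Sun et al. [7] use it as a small-signal condition for devices with fixed controllers in resistive networks.

The theory of sign-constrained inputs goes back to Saperstone and Yorke [8] and Brammer [9], who identified real eigenvalues as the special obstruction in linear systems. Smirnov [10] treats feedback stabilisation with such inputs. Willems et al. [11] suppress compressor surge with a one-sided valve, and Lindmark and Altafini [12] study the controllability of linear networks. Our necessity proof adapts the real-eigenvalue obstruction. The main work lies in sufficiency, since our loads are nonlinear and unknown, the equilibrium is unknown, and each input uses only local measurements. The use of periodic feedback to overcome decentralisation is an idea of Anderson and Moore [13].

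*Main Contributions:* We use the network model of [1], with static slope-bounded loads and without current ratings or an undervoltage limit. The converter currents are the inputs. Our results are:

1. Exact conditions for robust stabilisability for every placement of sources, stores and sinks, both with and without an overvoltage cap (Theorem 9). Without a cap, storage does not enlarge the set of stabilisable microgrids.
2. Decentralised controllers with a common clock that attain both limits with global exponential convergence. In the capped case, no voltage exceeds the larger of its initial and final values.
3. A dichotomy for constant-power loads with sinks and fixed source voltages. A long-term voltage stable equilibrium is either locally exponentially stabilisable, or arbitrarily small dips cause collapse under every control (Corollary 10).
4. A sharp topology-independent capacitor rule. If the load slopes use a fraction $\mu$ of the static limit, sinks reduce the requirement $\tau Y$ to $\mu\tau Y/(1+\sqrt{1-\mu})^2$ (Corollary 11).
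5. Persistence of exponential stability under sufficiently fast converter current loops (Proposition 12).

*Paper Organisation:* Section II gives the model and objectives, and Section III the necessary conditions. The controllers are defined in Section IV and analysed in Section V. Section VI treats consequences and robustness, Section VII gives an example, and Section VIII concludes.

*Notation and Preliminaries:* The symbols $\ge$ and $>$ act entrywise, while $\succeq$ and $\succ$ refer to definiteness. The principal submatrix of $M$ on a set $\mathcal U$ is $M_{\mathcal U}$. The letters $c,\lambda$ denote positive constants that may change from line to line. They never depend on the load functions or the initial state.

We use two standard facts [14]. First, an irreducible Metzler matrix (one with nonnegative off-diagonal entries) has a simple real eigenvalue that exceeds the real parts of all the others. This eigenvalue is at least as large as every diagonal entry and has positive left and right eigenvectors. Second, a symmetric matrix with nonpositive off-diagonal entries has a nonnegative eigenvector for its least eigenvalue. If it is positive definite, its inverse is nonnegative.

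## II. Modelling and Problem Description

### A. DC Microgrid Model

Consider a connected graph with buses $\mathcal N$, lines $\mathcal E$ and incidence matrix $E$. The line currents $i$ and bus voltages $v$ satisfy

$$L\dot i=-Ri-E^Tv,\qquad C\dot v=j-f(v)-u,\qquad j=Ei. \tag{1}$$

The matrices $R,L,C$ are positive and diagonal. At bus $n$, the net line inflow is $j_n$, the load current is $f_n(v_n)$, and the converter draws the current $u_n$. Fix $\tau\ge\max_l L_l/R_l$.

The buses are of three types.

- *Voltage setting buses* $\mathcal S\neq\emptyset$ have a power supply and setpoints $v^\star$.
- *Storage buses* $\mathcal B$ can supply or draw current, but only transiently.
- *Sink buses* $\mathcal D$ can only draw current, again only transiently.

Let $\mathcal F=\mathcal B\cup\mathcal D\ne\emptyset$. The setting of [1] corresponds to $\mathcal D=\emptyset$.

**Definition 1.** Given $Y_n,K_n\ge0$, the loads $f_n:\mathbb R\to\mathbb R$ are *admissible* if

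$$-Y_n\le\frac{f_n(a)-f_n(b)}{a-b}\le K_n\qquad\text{for all }a\ne b. \tag{2}$$

This class includes the ZIP loads with a critical voltage used in [1].

For real $s>-1/\tau$, put $y_l(s)=1/(R_l+sL_l)$ and

$$\mathcal L(s)=E\operatorname{diag}[y_l(s)]E^T=G(s)-A(s),\qquad M(s)=sC+\mathcal L(s)-Y. \tag{3}$$

Here $Y=\operatorname{diag}[Y_n]$, and $G(s)=\operatorname{diag}[G_n(s)]$ is the diagonal part of $\mathcal L(s)$. The entries of $G$ and $A$ are nonnegative and nonincreasing in $s$, and each $G_n$ is strictly decreasing. Our two conditions are

$$M_{\mathcal F}(0)\succ0, \tag{C1}$$

$$M_{\mathcal D}(s)\succ0\quad\text{for all real }s>0. \tag{C2}$$

Under (C1), the map $v_{\mathcal F}\mapsto\mathcal L_{\mathcal F}(0)v_{\mathcal F}+f_{\mathcal F}(v_{\mathcal F})$ is continuous and strongly monotone. Hence (1) has exactly one equilibrium $(\hat v,\hat i)$ with $\hat v_{\mathcal S}=v^\star$ and $u_{\mathcal F}=0$. We write $e=(v-\hat v,\,i-\hat i)$.

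### B. Control Problem

**Objective 1.** For all admissible loads and all initial states, keep $u_{\mathcal D}(t)\ge0$ and make the state converge, with $v_{\mathcal S}\to v^\star$ and $u_{\mathcal F}\to0$.

**Objective 2.** Achieve Objective 1 while keeping $v_n(t)\le\max\{v_n(0),\hat v_n\}+h$ for all $n\in\mathcal S\cup\mathcal B$, where $h\ge0$ does not depend on the initial state.

**Remark 1.** Global statements refer to (1) on the whole real state space. A sink absorbs power only while its voltage is positive. If $\hat v>0$, our estimates guarantee positive voltages for all initial states sufficiently close to the equilibrium.

## III. Necessary Conditions

In this section $u$ is any locally integrable signal. It may be chosen centrally, with full knowledge of the loads.

**Proposition 2.** *Objective 1 requires (C1).*

*Proof.* We have $\mathcal L_{\mathcal F}(0)\succ0$. If (C1) fails, then $\mathcal L_{\mathcal F}(0)-\vartheta Y_{\mathcal F}$ is singular for some $\vartheta\in(0,1]$. Take the admissible loads $f(v)=I-\vartheta Yv$, with a constant vector $I$. The limit of a trajectory meeting Objective 1 solves

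$$(\mathcal L_{\mathcal F}(0)-\vartheta Y_{\mathcal F})v_{\mathcal F}=-I_{\mathcal F}-\mathcal L_{\mathcal{FS}}(0)v^\star .$$

For a suitable $I$, this equation has no solution. ∎

**Proposition 3.** *Suppose that (C2) fails. Let $(\hat v,\hat i)$ be an equilibrium with $u_{\mathcal D}=0$, and suppose that*

$$f_k(v_k)-f_k(\hat v_k)\ge-Y_k(v_k-\hat v_k),\qquad k\in\mathcal D, \tag{4}$$

*on the domain of the loads. Then there is a nonzero $\xi\ge0$ supported on $\mathcal D$ with the following property. If $h\ge0$, $a>ch$ and $e(0)=(-a\xi,0)$, then $|e|$ grows at least exponentially along every solution on $[0,\infty)$ that has $u_{\mathcal D}\ge0$ and $v_n\le\hat v_n+h$ for $n\notin\mathcal D$. In particular, Objective 2 requires (C2).*

*Proof.* Since $M_{\mathcal D}(s)\succ0$ for large $s$, its least eigenvalue vanishes at some $s_*>0$. Take a nonnegative null vector and extend it by zero to obtain $\xi$. Then $\omega=-M(s_*)\xi$ vanishes on $\mathcal D$ and is nonnegative elsewhere.

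Write $e=(\tilde v,\tilde i)$, and set

$$\gamma=(R+s_*L)^{-1}E^T\xi,\qquad W=\xi^TC\tilde v+\gamma^TL\tilde i .$$

By (1), (4) and $u_{\mathcal D}\ge0$,

$$\dot W\le\xi^TE\tilde i+\xi^TY\tilde v-\gamma^TR\tilde i-\gamma^TE^T\tilde v=s_*W+\omega^T\tilde v\le s_*W+h\,\omega^T\mathbf 1. \tag{5}$$

Now $W(0)=-a\,\xi^TC\xi$. If this is less than $-h\,\omega^T\mathbf 1/s_*$, then $W\to-\infty$ exponentially. The last claim follows by taking affine loads with slopes $-Y_n$. ∎

## IV. Bus Controllers

A sink can reduce its current only if it is already drawing some. The controllers therefore first lower the voltages, until the lines deliver more current than the loads need. They then use this surplus to raise the voltages to the equilibrium. The difficulty is that a bus which lowers its voltage drains its neighbours. The dips must be in the right proportions, and the buses must find these proportions without communicating.

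We assume $\mathcal B=\emptyset$ until the proof of Theorem 9. There are two variants, which differ in the set $\mathcal P$ of buses that take part in the dip.

- In the *uncapped* variant, $\mathcal P=\mathcal N$.
- In the *capped* variant, $\mathcal P=\mathcal F$, and the sources always obey $\tau\dot v_n=v_n^\star-v_n$. The connected components of $\mathcal F$ then evolve independently, so we may assume that $\mathcal P$ is connected.

### A. Local Signals

Bus $n$ measures $v_n$, $j_n$ and its load current. It knows $C_n$, $Y_n$ and the parameters of its own lines. It can impose any desired voltage derivative by drawing

$$u_n=j_n-f_n(v_n)-C_n\dot v_n^{\rm des}. \tag{6}$$

The controllers restart every $T$ seconds. Below, $t$ is the time since the last restart. Define

$$\begin{aligned}v_n^0(t)&=v_n(0), & b_n&=f_n(v_n(0)), & n&\in\mathcal F,\\ v_n^0(t)&=v_n^\star+\mathrm e^{-t/\tau}(v_n(0)-v_n^\star), & b_n&=j_n(0), & n&\in\mathcal S.\end{aligned}$$

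The *dip* is $x=v^0-v$. For each incident line $l$, bus $n$ runs the filter

$$L_l\dot z_{l,n}=-R_lz_{l,n}+x_n,\qquad z_{l,n}(0)=0. \tag{7}$$

Both $x_n$ and $z_{l,n}$ vanish for $n\notin\mathcal P$.

Let $j^0(t)$ be the inflow that would result from $v\equiv v^0$, and put $d=j^0-b$. We write $\sum_{l=nm}$ for a sum over the lines $l$ at $n$, where $m$ denotes the other end. Superposition gives

$$j_n=b_n+d_n+\sum_{l=nm}(z_{l,n}-z_{l,m}). \tag{8}$$

The controller uses the locally computable signals

$$\eta_n:=b_n-j_n+\sum_{l=nm}z_{l,n}=\sum_{l=nm}z_{l,m}-d_n, \tag{9}$$

$$q_{l,n}:=z_{l,n}-x_n/R_l,\qquad p_n:=j_n-f_n(v_n)-\sum_{l=nm}q_{l,n}. \tag{10}$$

### B. Control Law

Choose $\kappa\in(0,\tfrac12]$ and $\sigma_0$ such that

$$\kappa\,(G_n(0)+K_n)\le\frac{C_n}{4\tau},\qquad \sigma_0\ge\frac{2G_n(0)}{C_n}\qquad\text{for all }n, \tag{11}$$

and let $a_0=(1-\kappa)\sigma_0$. Each period has three stages.

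*1) Alignment, $0\le t<T_1$.* Each $n\in\mathcal P$ imposes

$$C_n\dot x_n=(a_0C_n+Y_n)x_n+|\eta_n|. \tag{12}$$

*2) Braking, $T_1\le t<t_2:=T_1+T_2$.* In the capped variant, each $n\in\mathcal P$ imposes

$$C_n\dot x_n=(1-\beta)\sigma C_nx_n+\beta\big[\,|\eta_n|+(Y_n-G_n(\sigma))x_n\big], \tag{13}$$

where

$$\theta=\frac{t-T_1}{T_2},\qquad\beta=1-\theta+\kappa\theta,\qquad\sigma=\sigma_0\frac{1-\theta}{\theta}.$$

The coefficients of (13) extend smoothly to $\theta=0$, where (13) becomes (12).

In the uncapped variant, each bus instead imposes

$$\dot x_n=x_n(T_1)\,\dot\varphi_n(t-T_1)/\varphi_n(0). \tag{14}$$

The waveform $\varphi$ is computed offline from the network data in Proposition 7.

*3) Recovery, $t_2\le t<T$.* The buses impose

$$C_k\dot v_k=\kappa p_k\quad(k\in\mathcal F),\qquad\tau\dot v_n=v_n^\star-v_n\quad(n\in\mathcal S). \tag{15}$$

The closed loop is globally Lipschitz in each stage, so its solutions exist and are unique. We have not clipped (6), and must prove that $u_{\mathcal F}\ge0$.

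## V. Microgrid Stability

For $k\in\mathcal F$, equations (2), (6) and (8) give $u_k\ge d_k+\rho_k$, where

$$\rho_k:=C_k\dot x_k+\sum_{l=km}(z_{l,k}-z_{l,m})-\max\{Y_kx_k,\,-K_kx_k\}. \tag{16}$$

From (8) and (10),

$$p_k=d_k+G_k(0)x_k-\sum_{l=km}z_{l,m}+b_k-f_k(v_k). \tag{17}$$

If $x_k\ge0$, it follows that $p_k\ge d_k+\pi_k$, where $\pi_k:=(G_k(0)-Y_k)x_k-\sum_{l=km}z_{l,m}$. Neither $\rho_k$ nor $\pi_k$ involves the unknown loads.

Restrict $d$ to $\mathcal P$ and let $\delta=\sup_{t\ge0}|d(t)|$. Then

$$\delta\le c|e(0)|,\qquad\delta\le c\int_0^\tau|d|\,dt,\qquad|\dot d(t)|\le c\delta\,\mathrm e^{-t/(2\tau)}. \tag{18}$$

The first bound follows from the stability of the lines, from (2), and from $(E\hat i)_k=f_k(\hat v_k)$ on $\mathcal F$. For the others, each $d_n$ solves the scalar linear equation with characteristic polynomial $s(s+1/\tau)\prod_l(s+R_l/L_l)$. Its solution space is finite-dimensional and consists of constants plus terms that are $O(\mathrm e^{-t/(2\tau)})$, together with their derivatives. Equivalence of norms on this space gives both bounds.

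Let $w$ collect $x_n$ and $z_{l,n}$ for $n\in\mathcal P$. Replacing $|\eta_n|$ by $\sum_{l=nm}z_{l,m}$ turns (7) and (13) into $\dot w=Q_\theta w$, with $Q_\theta$ Metzler. By (11), the diagonal entry belonging to $x_n$ is at least

$$(1-\theta)\big(a_0-G_n(0)/C_n\big)-\theta\kappa G_n(0)/C_n\ge-1/(4\tau).$$

The dips and the filters on lines inside $\mathcal P$ form an irreducible block. The remaining filters drive no other variable and contribute eigenvalues at most $-1/\tau$. Hence $Q_\theta$ has a simple, strictly dominant eigenvalue $s_\theta\ge-1/(4\tau)$, and $s_0\ge a_0>0$.

The right eigenvector $r_\theta$ has entries $x=\xi_\theta>0$ and $z_{l,n}=y_l(s_\theta)\xi_{\theta,n}$. The left eigenvector $\ell_\theta\ge0$ is positive on the dips. We choose both smoothly in $\theta$, with $\ell_\theta^Tr_\theta=1$. Along the solution $\mathrm e^{s_\theta t}r_\theta$, we have $\rho_k=\mathrm e^{s_\theta t}(M_{\mathcal P}(s_\theta)\xi_\theta)_k$. For $\theta=0$, the eigenvalue equation gives

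$$M_{\mathcal P}(s_0)\xi_0=(a_0C+G(s_0))_{\mathcal P}\,\xi_0>0. \tag{19}$$

### A. Alignment

The first stage produces a dip of known shape, whatever the initial state.

**Proposition 4.** *During alignment, $x\ge0$ and $u_{\mathcal F}\ge0$. If $\delta>0$, there is an $a>0$ such that*

$$|w(T_1)/a-r_0|+\delta/a\le c\,\mathrm e^{-\lambda T_1}, \tag{20}$$

*with $c,\lambda$ independent of $T_1$.*

*Proof.* By (12) and (7), $x$ is nonnegative and nondecreasing, and $0\le z_{l,n}\le x_n/R_l$. From (9) and (16),

$$u_k\ge a_0C_kx_k+\sum_{l=km}z_{l,k}+|\eta_k|-\eta_k\ge0 .$$

Let the stage run for all $t\ge0$. By (9) and (12), $\int_0^\tau|d|\,dt\le c|x(\tau)|$. Together with (18) and $\dot x\ge a_0x$, this gives

$$\ell_0^Tw(t)\ge c^{-1}\delta\,\mathrm e^{a_0t},\qquad t\ge\tau. \tag{21}$$

Since $z\ge0$, we have $\dot w=Q_0w+\Delta$ with $|\Delta|\le c\delta$ and $w(0)=0$. Put $a_\infty=\int_0^\infty\mathrm e^{-s_0t}\ell_0^T\Delta\,dt$. Choose $s'\in(0,s_0)$ larger than the real parts of the other eigenvalues of $Q_0$. Variation of constants yields

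$$|\ell_0^Tw(t)-a_\infty\mathrm e^{s_0t}|\le c\delta,\qquad|w(t)-a_\infty\mathrm e^{s_0t}r_0|\le c\delta\,\mathrm e^{s't}.$$

Comparing the first estimate with (21) at one large fixed time shows that $a_\infty\ge c^{-1}\delta$. The second estimate then gives (20) with $a=a_\infty\mathrm e^{s_0T_1}$. ∎

### B. Braking

The second stage must turn a growing dip into a shrinking one without asking a sink to supply current.

**Definition 5.** The *nominal solution* of a braking law is its solution, together with (7), for $d=0$ and $w(T_1)=r_0$. The law is *proper* if this solution has $\rho_k>0$ on $[T_1,t_2]$ and satisfies $x_n>0$, $q_{l,n}>0$ and $\pi_k>0$ at $t_2$, for all $k\in\mathcal F$, $n\in\mathcal P$ and lines $l$ at $n$.

Properness does not depend on $T_1$.

**Proposition 6.** *If $M_{\mathcal F}(s)\succ0$ for all $s\ge0$, then (13) is proper for all sufficiently large $T_2$.*

*Proof.* All network matrices in this proof are restricted to $\mathcal P=\mathcal F$. Fix $\theta\in(0,1]$ and write $s=s_\theta$, $\xi=\xi_\theta$. The eigenvalue equation rearranges to

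$$[\sigma C+G(\sigma)-A(s)-Y]\,\xi=\beta^{-1}(\sigma-s)C\xi. \tag{22}$$

If $s\ge\sigma$, then $A(s)\le A(\sigma)$, and (22) gives $M(\sigma)\xi\le0$. This contradicts $\xi>0$ and $M(\sigma)\succ0$. Hence $s<\sigma$, and (22) yields

$$M(s)\xi=\big[(\beta^{-1}-1)(\sigma-s)C+G(s)-G(\sigma)\big]\xi>0 .$$

By (19) and continuity, the entries of $M(s_\theta)\xi_\theta$ have a positive lower bound on $[0,1]$.

At $\theta=1$ we have $\sigma=0$, so $s_1<0$. At the state $r_1$, therefore,

$$q_{l,n}=(y_l(s_1)-y_l(0))\,\xi_{1,n}>0,\qquad\pi=-s_1C\xi_1/\kappa>0,$$

where the second identity is (22).

The nominal solution stays nonnegative, with positive dips, and solves $\dot w=Q_\theta w$. The Appendix shows that

$$w/(\ell_\theta^Tw)=r_\theta+O(1/T_2) \tag{23}$$

uniformly over the stage. Thus $\dot w/(\ell_\theta^Tw)=s_\theta r_\theta+O(1/T_2)$ as well. All the strict inequalities above pass to the nominal solution when $T_2$ is large. ∎

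When (C2) fails, the sources can supply the missing current by raising their voltages.

**Proposition 7.** *If (C1) holds, there are $\varphi$ and $T_2$ for which (14) is proper.*

*Proof.* Let $\zeta=M_{\mathcal F}(0)^{-1}\mathbf 1>0$. Extend $\zeta$ by small positive entries on $\mathcal S$ to obtain $\psi>0$ with $(M(0)\psi)_{\mathcal F}>0$. Choose $\varepsilon\in(0,1/\tau)$ so small that

$$(M(-\varepsilon)\psi)_{\mathcal F}>0,\qquad\big((G(0)-Y-A(-\varepsilon))\psi\big)_{\mathcal F}>0 .$$

Call a smooth $\varphi:\mathbb R\to\mathbb R^{\mathcal N}$ *regular* if it equals $\mathrm e^{s_0t}\xi_0$ near $-\infty$ and $\mathrm e^{-\varepsilon t}\psi$ near $+\infty$. Evaluate $\rho,q,\pi$ along $x=\varphi$ and

$$z_{l,n}(t)=L_l^{-1}\int_{-\infty}^t\mathrm e^{-R_l(t-t')/L_l}\varphi_n(t')\,dt'.$$

Near $-\infty$, (19) gives $\rho_k>0$. Near $+\infty$, we have $z_{l,n}=\mathrm e^{-\varepsilon t}y_l(-\varepsilon)\psi_n+O(\mathrm e^{-t/\tau})$, so $\rho_k$, $x_n$, $q_{l,n}$ and $\pi_k$ are all positive. It remains to make each $\rho_k$ positive on a compact interval.

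Start with any regular $\varphi$. Process the buses $k\in\mathcal F$ in order of nonincreasing graph distance from $\mathcal S$. For bus $k$, choose a neighbour $m$ that is closer to $\mathcal S$. Let $J$ be a compact interval outside which $\rho_k>0$. Take a smooth, compactly supported $\chi\ge0$ that is positive on a neighbourhood of $J$, and replace $\varphi_m$ by $\varphi_m-\Lambda\chi$.

This preserves regularity. Since the filter kernels are positive, (16) shows that no $\rho_n$ with $n\ne m$ decreases. It also shows that $\rho_k>0$ on $J$ once $\Lambda$ is large. The bus $m$ is either a source or has not yet been processed, so no earlier step is undone.

After finitely many steps, $\rho_k>0$ on $\mathbb R$ for every $k\in\mathcal F$. Shift time and multiply by a positive constant so that $\varphi(t)=\mathrm e^{s_0t}\xi_0$ for $t\le0$. The nominal solution of (14) is then $x(t)=\varphi(t-T_1)$, and every large $T_2$ works. ∎

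### C. Recovery and Main Result

**Proposition 8.** *Assume (C1), fix a proper braking law, and let the recovery stage run indefinitely. For every sufficiently large $T_1$, all admissible loads and all initial states give*

$$u_{\mathcal F}(t)\ge0,\qquad|e(t)|+|u_{\mathcal F}(t)|\le c\,\mathrm e^{-\lambda t}|e(0)|,\qquad t\ge0. \tag{24}$$

*Moreover, $v_{\mathcal F}$ is nondecreasing during recovery.*

*Proof.* If $\delta=0$, then $x$, $z$, $q$, $p_{\mathcal F}$ and $u_{\mathcal F}$ vanish identically, and only Step 3 is needed. Suppose $\delta>0$.

*Step 1: braking.* Both braking laws are globally Lipschitz and positively homogeneous in $(w,w(T_1),d)$. By (20) and Gronwall's inequality, $w/a$ and $\dot w/a$ converge to the nominal solution and its derivative as $T_1\to\infty$. The convergence is uniform over the stage, the loads and the initial states. Also $\delta/a\to0$.

For large $T_1$, we therefore have $u_k\ge d_k+\rho_k>0$ throughout braking. At $t_2$ we have $x\ge0$, $q\ge0$ and $p_k\ge a/c$, with $c$ independent of $T_1$.

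*Step 2: signs during recovery.* Put $\nu_k=\dot v_k=\kappa p_k/C_k$ for $k\in\mathcal F$. Differentiating (10) and (17) gives, almost everywhere,

$$\dot q_{l,n}=-\frac{R_l}{L_l}q_{l,n}-\frac{\dot x_n}{R_l},\qquad\dot p_k=\dot d_k+\sum_{l=km}\frac{R_l}{L_l}q_{l,m}-(G_k(0)+g_k(t))\nu_k, \tag{25}$$

where $g_k(t)\in[-Y_k,K_k]$. At a source, $\dot x_n=-x_n/\tau\le0$. At the other buses, $\dot x_k=-\nu_k$.

As long as all $p_k$ are positive, it follows that $q\ge0$. Then (11) gives $\dot p_k\ge-|\dot d_k|-p_k/(4\tau)$, and by (18),

$$\mathrm e^{(t-t_2)/(4\tau)}p_k(t)\ge a/c-c\delta .$$

The right side is positive for large $T_1$, so no $p_k$ ever reaches zero. Consequently $v_{\mathcal F}$ increases, and

$$u_k=(1-\kappa)p_k+\sum_{l=km}q_{l,k}\ge0. \tag{26}$$

*Step 3: convergence.* Now fix $T_1$. On $[0,t_2]$, the quantities $w$, $e$, $p_{\mathcal F}$ and $u_{\mathcal F}$ are bounded by $c|e(0)|$. With $\zeta=M_{\mathcal F}(0)^{-1}\mathbf 1$, define

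$$H=\sum_{k\in\mathcal F}\zeta_k\Big(p_k+(1+\varepsilon)\sum_{l=km,\ m\in\mathcal F}q_{l,m}\Big).$$

During recovery, every term is nonnegative. The signals $\dot d$ and $q_{l,m}$ for $m\in\mathcal S$ are bounded by $c|e(0)|\mathrm e^{-t/(2\tau)}$. From (25) and $g_k\ge-Y_k$,

$$\dot H\le-(\mathbf 1-\varepsilon A_{\mathcal F}(0)\zeta)^T\nu-\varepsilon\sum_{k\in\mathcal F}\zeta_k\sum_{l=km,\ m\in\mathcal F}\frac{R_l}{L_l}q_{l,m}+c|e(0)|\mathrm e^{-t/(2\tau)} .$$

For small $\varepsilon>0$, the first two terms together are at most $-\lambda H$. Hence $p_{\mathcal F}$ and $\dot v$ are bounded by $c\,\mathrm e^{-\lambda t}|e(0)|$. By (25) and (26), so are $q$ and $u_{\mathcal F}$.

The voltages, and then the line currents, converge with a bound of the same form. Their limit is an equilibrium with $v_{\mathcal S}=v^\star$ and $u_{\mathcal F}=0$, so it is $(\hat v,\hat i)$. ∎

We now allow any placement of storage.

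**Theorem 9.** *Consider the microgrid (1) with the load class (2) and any partition $\mathcal N=\mathcal S\cup\mathcal B\cup\mathcal D$ as in Section II.*

*(a) Objective 1 is achievable if and only if (C1) holds. It is then achievable with $u_{\mathcal F}\ge0$, that is, without using any storage.*

*(b) Objective 2 is achievable if and only if (C1) and (C2) hold. It is then achievable with $v(t)\le\max\{v(0),\hat v\}$ at every bus.*

*Necessity holds for arbitrary inputs. In both cases, sufficiency is attained by decentralised periodic controllers that are started together and do not depend on the load functions. They give $|e(t)|+|u_{\mathcal F}(t)|\le c\,\mathrm e^{-\lambda t}|e(0)|$ for all admissible loads and initial states.*

*Proof.* Necessity is given by Propositions 2 and 3.

For (a), treat every bus in $\mathcal F$ as a sink and apply Propositions 7 and 8. Choose $T>t_2$ so that $c\,\mathrm e^{-\lambda T}\le\frac12$ in (24). The error then at least halves in each period, which gives the exponential estimate.

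For (b), first suppose that $\mathcal B=\emptyset$, and argue in the same way with Proposition 6. Both (12) and (13) preserve $x\ge0$, so $v_{\mathcal F}\le v_{\mathcal F}(0)$ during the first two stages. During recovery, $v_{\mathcal F}$ increases towards $\hat v_{\mathcal F}$. The source voltages move monotonically to their setpoints. This proves the voltage bound for one period, and induction extends it to all periods.

Now let $\mathcal B\ne\emptyset$. By (C1) and continuity, $M_{\mathcal F}(s)\succ0$ for all $s\ge0$ outside some compact interval in $(0,\infty)$. This remains true when capacitances are increased. On that interval, (C2) makes $M_{\mathcal D}(s)$ uniformly positive definite. Its Schur complement in $M_{\mathcal F}(s)$ therefore becomes positive definite when the capacitances on $\mathcal B$ are made large enough.

Design the controllers for this enlarged network, with all of $\mathcal F$ treated as sinks. Impose the resulting voltage derivatives on the real network through (6). The state trajectory and $u_{\mathcal D}$ are unchanged. The input $u_{\mathcal B}$ changes by a multiple of $\dot v_{\mathcal B}$, which decays exponentially. ∎

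Part (b) identifies the storage placements that work under a cap. Given (C1), they are exactly the sets $\mathcal B$ whose deletion from $M_{\mathcal F}(s)$ leaves a matrix that is positive definite for all $s>0$.

**Remark 2.** Let $\mathcal B=\emptyset$ and fix the source voltages. The uncontrolled network with load slopes $-Y$ has a characteristic polynomial proportional to $\det M_{\mathcal F}(s)\prod_l(R_l+sL_l)$. Conditions (C1) and (C2) therefore say that it has no real nonnegative eigenvalue. This is the classical obstruction for a known linear system [8], [9]. Theorem 9(b) shows that unknown nonlinear loads, decentralisation and the ban on overshoot add no further condition.

**Remark 3.** Evaluating the cluster dissipation inequality of [1] on constant solutions gives (C1) for that cluster. Lines between clusters preserve it. Hence every microgrid certified by the LMI of [1] falls under Theorem 9(a).

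## VI. Consequences and Robustness

### A. Constant-Power Loads

**Corollary 10.** *Let $\mathcal B=\emptyset$, $v_{\mathcal S}\equiv v^\star$, and $f_n(v_n)=P_n/v_n$ for $v_n>0$, with $P_n\ge0$. Let $(\hat v,\hat i)$ be an equilibrium with $\hat v>0$ and $u_{\mathcal F}=0$. Set $Y_n=P_n/\hat v_n^2$ and assume (C1).*

*(i) If (C2) holds, decentralised periodic sinks make the equilibrium locally exponentially stable.*

*(ii) If (C2) fails, there are initial states arbitrarily close to the equilibrium from which no input $u_{\mathcal F}\ge0$ keeps the voltages positive for all time.*

*Proof.* (i) The least eigenvalue of $M_{\mathcal F}(s)$ has a positive minimum on $[0,\infty)$. Both conditions therefore survive a small increase of $Y$. Modify the loads outside a small neighbourhood of $\hat v$ so that they are admissible for this larger $Y$, and apply Theorem 9(b). Trajectories that start close enough to the equilibrium never leave that neighbourhood.

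(ii) Convexity of $P_k/v_k$ gives (4). Take $h=0$ and any small $a>0$ in Proposition 3. A solution with positive voltages on $[0,\infty)$ would grow exponentially. Along such a solution, however,

$$\frac{d}{dt}\,\frac12\big(v_{\mathcal F}^TC_{\mathcal F}v_{\mathcal F}+i^TLi\big)\le-i^TRi-(v^\star)^T(Ei)_{\mathcal S}\le c .$$

So the state grows at most like $\sqrt t$, a contradiction. ∎

### B. Parameter and Topology Changes

The next result needs no separation of line and bus time scales. It concerns stabilisability, so the controller parameters may need retuning after a change.

**Corollary 11.** *Conditions (C1) and (C2) are preserved when lines are added, when any $R_l$, $L_l$ or $Y_n$ decreases, and when any $C_n$ increases. If $Y_{\mathcal F}\preceq\mu\mathcal L_{\mathcal F}(0)$ with $0<\mu<1$, both hold whenever*

$$C_k>\frac{\mu}{(1+\sqrt{1-\mu})^2}\,\tau Y_k,\qquad k\in\mathcal D. \tag{27}$$

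*The factor in (27) cannot be reduced.*

*Proof.* Each change adds a positive semidefinite matrix to $M(s)$ for all $s\ge0$.

The bound on $Y_{\mathcal F}$ implies (C1). Since $\mathcal L(s)\succeq\mathcal L(0)/(1+\tau s)$,

$$M_{\mathcal D}(s)\succeq\operatorname{diag}\Big[sC_k+\frac{Y_k}{\mu(1+\tau s)}-Y_k\Big].$$

Entries with $Y_k=0$ are positive for $s>0$. Otherwise put $g=C_k/(\tau Y_k)$. By the arithmetic–geometric mean inequality, the entry is at least $Y_k(2\sqrt{g/\mu}-g-1)$. This bound vanishes at $g_*=\mu/(1+\sqrt{1-\mu})^2$ and is positive just above $g_*$. The entry itself increases with $C_k$, so (C2) holds under (27).

For a single line with $RY=\mu$, $L/R=\tau$ and $g=g_*$, we have $M_{\mathcal D}(s)=0$ at $1+\tau s=1/(1-\sqrt{1-\mu})>1$. Thus (C2) fails, and the factor is sharp. ∎

### C. Converter Dynamics

In [1], the converter current passes through a filter inductor. A proportional current loop that compensates the bus voltage and the filter resistance gives

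$$\varepsilon\dot u=u^c-u, \tag{28}$$

where $\varepsilon>0$ is set by the gain. Let the command $u^c$ be (6), replaced by its positive part on $\mathcal D$.

**Proposition 12.** *Fix either controller of Theorem 9. For all sufficiently small $\varepsilon$, the system (1), (28) is globally exponentially stable, uniformly over the admissible loads. If $u_{\mathcal D}(0)\ge0$, then $u_{\mathcal D}\ge0$ at all times.*

*Proof.* The sign claim follows from (28). Taking positive parts does not change the ideal closed loop.

Let $\tilde u$ and $\tilde u^c$ be the deviations from the equilibrium input. Let $X$ collect $e$, the filter states and the deviations of the sampled values. Then $\tilde u^c$ is globally Lipschitz in $X$ and vanishes at $X=0$. Within each stage, it is Lipschitz in $t$ with constant $c|X|$.

Put $N=|e(0)|+|\tilde u(0)|$. Since $\tilde u(t)$ is a convex combination of $\tilde u(0)$ and past values of $\tilde u^c$, Gronwall's inequality gives $|X|+|\tilde u|\le cN$ on $[0,T)$, uniformly in $\varepsilon$. Thus $|\dot u^c|\le cN$, apart from two jumps of size at most $cN$. By (28),

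$$\int_0^T|u-u^c|\,dt+|u-u^c|(T^-)\le c\varepsilon N .$$

A second application of Gronwall's inequality shows that $X$ differs from the ideal trajectory by at most $c\varepsilon N$. Hence

$$|e(T)|\le\tfrac12|e(0)|+c\varepsilon N,\qquad|\tilde u(T)|\le c|e(0)|+c\varepsilon N .$$

The nonnegative $2\times2$ matrix of this recursion has spectral radius tending to $\frac12$ as $\varepsilon\to0$. ∎

The exact absence of overshoot in Theorem 9(b) is claimed only for ideal current control.

## VII. Example

Let all buses in $\mathcal F$ have the same $C$ and $Y$, and let all lines have $L_l/R_l=\tau$. Write $\lambda_1$ for the least eigenvalue of $\mathcal L_{\mathcal F}(0)$, and assume $C/\tau<\lambda_1$. The least eigenvalue of $M_{\mathcal F}(s)$ is $sC+\lambda_1/(1+\tau s)-Y$. With fixed source voltages and load slopes $-Y$, the uncontrolled modes satisfy $C\tau s^2+(C-\tau Y)s+\lambda_i-Y=0$.

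The table gives the resulting limits. The numerical values are for a chain of ten buses fed from one end, with $R_l=10\ \mathrm{m\Omega}$, $L_l=20\ \mu\mathrm H$ and $C=100\ \mu\mathrm F$. Here $\lambda_1=4\sin^2(\pi/42)/R_l$. All values come from the formulas, not from simulation.

| Equipment at the unpowered buses | Limit on $Y$ | Value |
|---|---|---|
| None (linear loads of slope $-Y$) | $C/\tau$ | 0.05 S |
| Sinks, overvoltage capped | $2\sqrt{\lambda_1C/\tau}-C/\tau$ | 0.62 S |
| Storage, or sinks with no overvoltage cap | $\lambda_1$ | 2.23 S |

Sinks alone raise the tolerable negative slope about twelvefold on this feeder. Storage is indispensable only between the last two values, and only if overvoltage is capped.

## VIII. Conclusion

For DC microgrids with static slope-bounded loads and no current or undervoltage limits, we have determined exactly when and where storage is needed for robust stabilisation. Without an overvoltage cap, it is never needed. With a cap, the buses left without storage must pass a positivity test on the real axis. Decentralised controllers attain both limits.

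These controllers need a common clock and deliberately deepen a dip before removing it. Their transient gain can be large, and the region of attraction for true constant-power loads may be correspondingly small. It remains open whether time-invariant decentralised laws attain the same limits, and how small the dip can be made under current ratings.

## Appendix: Proof of (23)

We use the standard Lyapunov argument for slowly varying systems [15, Sec. 9.6]. Put $\bar w=w/(\ell_\theta^Tw)$ and $\epsilon=\bar w-r_\theta$. Then $\ell_\theta^T\epsilon=0$ and $\epsilon(T_1)=0$. With primes denoting derivatives in $\theta$,

$$\dot\epsilon=\hat Q_\theta\epsilon-\frac{1}{T_2}\big(r_\theta'+\bar w\,(\ell_\theta')^T\bar w\big),\qquad\hat Q_\theta=Q_\theta-s_\theta I-r_\theta\ell_\theta^T .$$

Each $\hat Q_\theta$ is Hurwitz. The solution $P_\theta\succ0$ of $P_\theta\hat Q_\theta+\hat Q_\theta^TP_\theta=-I$ is therefore smooth on $[0,1]$. As long as $|\epsilon|\le1$,

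$$\frac{d}{dt}\,\epsilon^TP_\theta\epsilon\le-|\epsilon|^2+\frac{c}{T_2}|\epsilon| ,$$

with $c$ independent of $T_2$. Hence $|\epsilon|\le c/T_2$ during that time. For large $T_2$ this bound is less than one, so it holds throughout the stage. ∎
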